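# Optimal Concentration of the Interferometric Graph Transform at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the Interferometric Graph Transform (IGT) concentrates around its expected counterpart, the E-IGT, on a sparse Stochastic Block Model with bounded features of fixed dimension. The previous bound grows exponentially with the order $N$. Let $d$ be the degree scale and $\tau$ the ratio of inter- to intra-community edge probabilities. We prove that the root mean square error per node is at most of order
$$\min\Big\{\sqrt{(N+1)/d},\ d^{-2/5}\Big\}+\tau .$$
This holds with high probability for all orders, including $N=\infty$, and for all weights at once, so it covers weights learned on the observed graph. A three-dimensional example attains the bound up to a constant for every $N$. In particular, the optimal depth-free exponent is $2/5$.

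## 1 Introduction

The IGT for community labeling, due to Grinsztajn, Leconte, Preux and Oyallon [6], computes node representations without labels. Each layer outputs a local average, subtracts it from the signal, and applies an isometry and a modulus. Replacing local averages by expectations gives the E-IGT, which is constant on each community. If the two representations are close, then communities with distinct E-IGTs can be separated from a single graph.

The main result of [6], its Proposition 5, bounds their distance under a Stochastic Block Model (SBM) with degree $d\asymp\log n$. Its argument gives an error of order $C^N/\sqrt d$ with $C>1$, which vanishes only for $N=O(\log\log n)$. It also treats the weights as fixed, although the method learns them from the data.

Our main contribution is the exact worst-case order of this error (Theorems 1 and 2). First, we replace $C^N$ by $\sqrt{N+1}$. Second, we show that the error stops growing at depth $d^{1/5}$, where it is of order $d^{-2/5}$. This saturation comes from a cancellation between consecutive layers: at large depth the noise is generated by a few atypical nodes, and the modulus usually reverses its effect on the others. Third, both estimates hold uniformly over the weights. Finally, we construct an example in which the cancellation fails for as long as the upper bound allows.

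Sec. 2 reviews earlier work. Secs. 3.1 and 3.2 define the two transforms and describe the deep layers of the E-IGT. Sec. 3.3 states the concentration bound and Sec. 3.4 handles learned weights. Sec. 4 gives the lower bound. The Appendix contains the proofs.

## 2 Related Work

The closest work is [6], which adapts the transform of Oyallon [12] to node labeling. We keep its model and its comparison between the layers of the IGT and of the E-IGT. Two points need care when comparing statements.

First, [6] assumes $\|X\|_F\le1$, with rows that are i.i.d. within communities of size $\asymp n$. Each row then has norm $O(n^{-1/2})$. By homogeneity, this is equivalent to our setting of bounded rows and norms averaged over nodes. As printed, the bound of [6] multiplies $1/\sqrt{\log n}$ by the sub-Gaussian parameter $\sigma=O(n^{-1/2})$. The order-zero example in Appendix A.4 shows that this factor cannot be kept, so we compare with $C^N/\sqrt{\log n}$.

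Second, the non-expansiveness used in [6] requires a positive semidefinite normalized adjacency matrix. This fails as soon as the graph contains an induced path on three nodes. We do not assume it.

The E-IGT is a version of the expected scattering of Mallat and Waldspurger [11]. They prove that the energy of its layers tends to zero, and they bound estimation errors by summing one error per layer. Lemmas 1 and 2 start from their contraction and positivity arguments. Such a sum is adequate for our first $d^{1/5}$ layers, but does not yield the rate $d^{-2/5}$ afterwards.

Keriven, Bietti and Vaiter [7] prove convergence of graph convolutional networks on random graphs, with a term $d^{-1/2}$ and depth-dependent constants. The stability of graph scattering under perturbations of the graph is studied in [5, 13]. The role of depth on random graphs is analyzed in [1, 14] for other architectures. We know of no earlier optimal or depth-free rate for the IGT.

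Our graph estimates use the spectral bound of Lei and Rinaldo [10], whose normalized version is due to Keriven and Vaiter [8], and a discrepancy argument in the style of Feige and Ofek [4]. The idea of following a Dirichlet energy through the non-linearities comes from work on oversmoothing [3].

## 3 Framework

**Notations.** The modulus $|\cdot|$ and the positive and negative parts $(\cdot)^\pm\ge0$ act entrywise. The Euclidean norm of a row is $|x|_2$. For a vector or matrix with $n$ rows, we set $\|V\|_r^r=\frac1n\sum_{i,l}|V_{il}|^r$ and $\|V\|=\|V\|_2$, with inner product $\langle\cdot,\cdot\rangle$. The density of a set $T$ of nodes is $|T|/n$, and $1_TV$ is the restriction of $V$ to $T$. Constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $P,\kappa,\nu$ introduced below.

### 3.1 The IGT

Let $\mathcal A$ be the adjacency matrix of a graph on $n$ nodes, let $d_i=1+\deg(i)$, and let $\mathcal D=\mathrm{diag}(d_i)$. As in Proposition 5 of [6], the averaging operator is that of [9], at scale $J=1$:
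$$A=\mathcal D^{-1/2}(\mathcal A+I)\mathcal D^{-1/2}.$$
It is symmetric, with non-negative entries and operator norm 1.

We call *weights* any sequence of $P\times P$ matrices with $\|W_m\|_{op}\le1$. After padding with zeros, this includes the isometries and the low-rank operators of [6]. For $X\in\mathbb R^{n\times P}$, set
$$U_0=X,\qquad Z_m=(U_m-AU_m)W_m,\qquad U_{m+1}=|Z_m| .$$
The IGT of order $N\in\mathbb N\cup\{\infty\}$ is $S^NX=(AU_m)_{m\le N}$. Squared norms add over $m$.

### 3.2 The Expected-IGT (E-IGT)

Let $\pi$ be a law on the unit ball of $\mathbb R^P$. With $\mathbb E$ denoting integration against $\pi$, define
$$u_0(x)=x,\qquad \mu_m=\mathbb Eu_m,\qquad z_m=(u_m-\mu_m)W_m,\qquad u_{m+1}=|z_m| .$$
The E-IGT of $\pi$ is $(\mu_m)_m$. We also write $v_m=\mathbb E|u_m|_2^2$ and $\rho_m(x)=\int|u_m(x)-u_m(x')|_2\,d\pi(x')$.

**Lemma 1.** *We have $|z_m|_2\le|u_m-\mu_m|_2\le\rho_m$ and $\rho_{m+1}\le\rho_m\le2$. Moreover,*
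$$\sum_{j\ge m}|\mu_j|_2^2\le v_m\lesssim\frac1{m+1},\qquad\sum_{m\le N}|\mu_m|_2\lesssim\log(N+2).$$

The next lemma says that after $M$ layers, most of the law lies in a cluster of size about $1/M$.

**Lemma 2.** *For $M\ge1$ and $0<s\le1$,*
$$\pi(\rho_M>s)\lesssim\frac{\log(e/s)}M+\frac1{M^2s^2}.$$

Let $\mathcal F_m$ be the family of the $2P$ coordinates of $z_m^+$ and $z_m^-$. For $f\ge0$ and $0<\delta\le1$, put
$$\omega_\delta(f)=\inf_T\big\{\delta^{-1}\mathbb E[1_Tf]+\pi(T^c)^{1/2}\big\}\le1,$$
where $T$ ranges over Borel sets. This quantity is small when $f$ is much smaller than $\delta$ outside a set of small probability. The following estimate is the source of the exponent $2/5$.

**Proposition 1.** *For every $\pi$, all weights and all $0<\delta\le1$,*
$$\sum_{m\le\delta^{-2}}\ \sum_{f\in\mathcal F_m}\omega_\delta(f)^{4/5}\,(\mathbb Ef^2)^{1/2}\lesssim\delta^{-1/4}.$$

### 3.3 Graph model and concentration bounds

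The nodes are split into $K\ge2$ communities $\mathcal C_k$ of sizes $n_k\ge\kappa n$. Edges are independent, with probability $p$ inside a community and $q=\tau p$ across, where $0\le\tau\le1/2$. The rows $X_i$ are independent of each other and of the graph. On $\mathcal C_k$ they follow an arbitrary law $\pi_k$ on the unit ball. We fix $\nu>0$, set $d=np$, and assume
$$C_0\log n\le d\le n^{1/25},$$
where $C_0=C_0(P,\kappa,\nu)$ is large enough. In particular, $d$ is large. The model of [6] has $K=2$, $d\asymp\log n$ and $\tau\asymp n^{-1/2}$. The spectral estimate used there also needs $d/\log n$ to be large enough.

Let $\bar U_m,\bar Z_m,\boldsymbol\mu_m$ be the matrices whose row $i\in\mathcal C_k$ is respectively $u_m(X_i)$, $z_m(X_i)$, $\mu_m$, computed with $\pi_k$. The E-IGT of the graph is $\bar S^NX=(\boldsymbol\mu_m)_{m\le N}$. Define
$$r_N=\min\Big\{\sqrt{(N+1)/d},\ d^{-2/5}\Big\}+\tau .$$

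**Theorem 1.** *With probability at least $1-n^{-\nu}$, simultaneously for all weights and all $N\in\mathbb N\cup\{\infty\}$,*
$$\|S^NX-\bar S^NX\|\le C\,r_N .$$

In the model of [6], the error is thus $O((\log n)^{-2/5})$ at every depth.

**Corollary 1.** *On the same event, suppose that the E-IGTs of order $N$ of the laws $\pi_k$ are at mutual Euclidean distances at least $\Delta$. Assigning each node to the nearest one mislabels a fraction at most $Cr_N^2/\Delta^2$ of the nodes.*

*Proof.* A mislabeled node has error at least $\Delta/2$. Apply Markov's inequality. ∎

We now state the results behind Theorem 1. Let $Q$ be the matrix of edge probabilities, with diagonal $p$. Let $\bar{\mathcal D}$ be the diagonal matrix of its row sums, and put
$$\bar A=\bar{\mathcal D}^{-1/2}Q\bar{\mathcal D}^{-1/2},\qquad B=A-\bar A,\qquad\lambda=\kappa/2,\qquad\delta=d^{-2/5}+\tau\le1 .$$
Let $\Pi$ be the orthogonal projector that averages over each community. Let $d_i^\times$ count the neighbors of $i$ in other communities.

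**Lemma 3.** *We have $\bar A=\Pi\bar A\Pi$, $\lambda\Pi\preccurlyeq\bar A\preccurlyeq\Pi$, $\|\Pi-\bar A\|_{op}\lesssim\tau$ and $0\le\bar A_{ij}\lesssim1/n$. With probability at least $1-n^{-\nu}/2$:*

*(a) $d_i\asymp d$ for all $i$, and $\|d^\times\|_5\lesssim\tau d+1$;*

*(b) $\|B\|_{op}\lesssim d^{-1/2}$;*

*(c) every $u\in\mathbb R^n$ with $\|u\|_\infty\le d^{1/10}$ satisfies*
$$|\langle u,Bu\rangle|\lesssim\|u\|_1\big(d^{-1/2}\|u\|+d^{-9/10}\big)\log d+d^{-2}.$$

Write $D_m=U_m-\bar U_m$ and $g_m=\bar A\bar U_m-\boldsymbol\mu_m$. The error at order $m$ is
$$E_m=AU_m-\boldsymbol\mu_m=\bar AD_m+g_m+BU_m.\tag{1}$$
The next three propositions hold for all weights, on the events of Lemma 3 and of Lemma 4 below. They treat small, intermediate and large depths in turn.

**Proposition 2.** *For $N\le d^{1/5}$,*
$$\|S^NX-\bar S^NX\|+\max_{m\le N}\|D_m\|+\sum_{m\le N}\|BU_m\|\lesssim\Big(\sum_{m\le N}\|g_m\|^2\Big)^{1/2}+d^{-1/2}\sum_{m\le N}\|\bar U_m\| .$$

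**Proposition 3.** *For $N\le\delta^{-2}$, we have $\|S^NX-\bar S^NX\|+\|D_N\|\lesssim\delta$.*

Proposition 3 is the central step. Its proof follows $D_m-\frac12BU_m$ instead of $D_m$. In each coordinate, this removes the noise exchanged between nodes whose values have opposite signs before the modulus. Proposition 1 controls the noise that remains.

**Proposition 4.** *For every $V\in\mathbb R^{n\times P}$, we have $\|S^\infty V\|\lesssim\|V\|$.*

### 3.4 Learned operators

When the weights are optimized on the data, $\bar S^NX$ denotes the E-IGT of the laws $\pi_k$ evaluated at the resulting weights. The rows of $\bar U_m$ are then dependent. The following uniform statement covers any optimization procedure.

**Lemma 4.** *Fix a graph satisfying Lemma 3. With probability at least $1-e^{-cn^{1/5}}$, the following hold for all weights and all $m\le d$.*

*(a) $\|\Pi\bar U_m-\boldsymbol\mu_m\|\le1/d$ and $\|\bar U_m\|^2\le\max_kv_m(\pi_k)+1/d$.*

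*Moreover, fix any $k$ and any $f\in\mathcal F_m(\pi_k)$. Write $\mathbf f=(1_{i\in\mathcal C_k}f(X_i))_i$, $\zeta=\mathbf f-(\mathbb Ef)1_{\mathcal C_k}$ and $w=\mathbb Ef^2$. Then:*

*(b) $\min_{T\subset\mathcal C_k}\{\delta^{-1}\|1_T\mathbf f\|_1+\|1_{\mathcal C_k\setminus T}\|\}\le\omega_\delta(f)+1/d$;*

*(c) $\|B\zeta\|_{10}\lesssim\sqrt{w/d}+1/d$ and $\|1_{\mathcal C_k^c}B\zeta\|_{10}\lesssim\sqrt{\tau w/d}+1/d$.*

## 4 Synthetic example

The rate of Theorem 1 is attained even by orthogonal weights chosen before the data are drawn.

**Theorem 2.** *Let $P\ge3$. For every graph model of Sec. 3.3 and every $N\in\mathbb N\cup\{\infty\}$, there are laws $\pi_k$ and deterministic orthogonal weights such that, with probability at least $1-n^{-\nu}$,*
$$\|S^NX-\bar S^NX\|\ge c\,r_N .$$

The example of depth $M$ uses a law with four atoms. Two are rare, with total mass $\epsilon\asymp1/M$. They create a noise of size $\sqrt{\epsilon/d}$ which is nearly the same at each layer. The weights keep one of the frequent atoms at distance about $\epsilon^2$ from the folds of the modulus, on sides chosen so that this noise adds up. The accumulated noise $M\sqrt{\epsilon/d}$ stays below the margin $\epsilon^2$ as long as $M\lesssim d^{1/5}$. A last modulus turns it into a bias of the output.

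## 5 Conclusion

The IGT concentrates around the E-IGT at all depths, whichever way its weights are learned. Apart from the bias $\tau$, its worst-case error grows like $\sqrt{N/d}$ and saturates at $d^{-2/5}$. The lower bound is a worst-case statement, and particular laws may concentrate faster. We leave open the optimal rate for $P\le2$, the dependence of the constants on $P$, and the scales $J\ge2$. The condition $d\le n^{1/25}$ has not been optimized.

## Appendix: Proofs

We use the standard inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid [2]. The only other external result is Theorem 5.2 of [10]: if edges are independent with probabilities at most $d/n$, and $d\ge\log n$, then for each $r>0$ we have $\|\mathcal A-\mathbb E\mathcal A\|_{op}\le C_r\sqrt d$ with probability at least $1-n^{-r}$.

### A.1 The E-IGT

**Proof of Lemma 1.** Each map $u\mapsto|(u-\mu_m)W_m|$ is 1-Lipschitz, so $\rho_{m+1}\le\rho_m\le2$. Jensen's inequality gives $|u_m-\mu_m|_2\le\rho_m$. In particular, $|u_m|_2\le2$.

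We have $v_{m+1}\le v_m-|\mu_m|_2^2$, hence $\sum_{j\ge m}|\mu_j|_2^2\le v_m$. For $m\ge1$, the vector $u_m$ is non-negative, so
$$\mathbb E|u_m|_2\le\sqrt P\,|\mu_m|_2.\tag{2}$$
Thus $v_m\le2\sqrt P|\mu_m|_2$ and $v_{m+1}\le v_m-v_m^2/(4P)$. As $v_1\le1$, this gives $v_m\le4P/m$. By Cauchy–Schwarz, each dyadic block of orders contributes $O(1)$ to $\sum|\mu_m|_2$. ∎

**Proof of Lemma 2.** We may assume that $Ms$ exceeds a large constant. Let $S=\{\rho_M>s\}$, $\beta=\pi(S)$ and $a_m=s^2+|u_m|_2^2$. For $M/2\le m<M$, concavity gives
$$\log a_{m+1}-\log a_m\le-\frac{2u_m\cdot\mu_m}{a_m}+\frac{|\mu_m|_2^2}{s^2}.\tag{3}$$
By positivity and Cauchy–Schwarz,
$$\mathbb E\Big[1_S\frac{u_m\cdot\mu_m}{a_m}\Big]\ge\sum_l\Big(\mathbb E\frac{1_Su_{m,l}}{\sqrt{a_m}}\Big)^2\ge\frac1P\Big(\mathbb E\frac{1_S|u_m|_2}{\sqrt{a_m}}\Big)^2.$$
Suppose that $\sqrt P|\mu_m|_2\le s/2$. Then (2) gives $|u_m|_2\ge\rho_m-s/2\ge s/2$ on $S$, and the right side is at least $\beta^2/(5P)$. By Lemma 1, at most $C/(Ms^2)\le M/8$ of these orders violate the supposition.

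Integrating (3) over $S$ and summing over $m$ yields
$$cM\beta^2\le\beta\big(\log(1+4/s^2)+C/(Ms^2)\big).\qquad∎$$

**Proof of Proposition 1.** Recall that $\mathbb Ef^2\lesssim1/(m+1)$ for $f\in\mathcal F_m$. The orders $m<M_0=\lceil\delta^{-1/2}\rceil$ therefore contribute $O(\delta^{-1/4})$. Cover the others by blocks $[M,2M)$, with $M=tM_0\le\delta^{-2}$ and $t=1,2,4,\dots$

Fix a block. Put $L=\min(t^2,\sqrt M)$, $\ell=\log(eL)$, $\rho=\rho_M$, and
$$G=\{\rho\le L/M\},\qquad I=\{L/M<\rho\le1/L\},\qquad S=\{\rho>1/L\}.$$
Since $L^2\le M$, we have $\log(eM)/M\le2\ell/L^2$. Lemma 2 gives
$$\pi(S)\lesssim\frac\ell M,\qquad\pi(G^c)\lesssim\frac\ell{L^2},\qquad\mathbb E[\rho^21_G]\le\frac1{M^2}+\int_{1/M}^{L/M}2s\,\pi(\rho>s)\,ds\lesssim\frac\ell{M^2}.$$
It also gives
$$\iota:=\mathbb E[\rho1_I]\le\frac LM\pi(G^c)+\int_{L/M}^{1/L}\pi(\rho>s)\,ds\lesssim\frac{\ell}{ML}.$$
If $L=\sqrt M$, then $I$ is empty. Hence $\iota\lesssim\ell/(Mt^2)$ in all cases.

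For a set $T$, let $V_m=\iint_{T\times T}|u_m(x)-u_m(x')|_2^2\,d\pi\,d\pi$. The identity $(a-b)^2-(|a|-|b|)^2=4(a^+b^-+a^-b^+)$ implies
$$V_{m+1}\le V_m-8\,\mathbb E[1_Tz_m^+]\cdot\mathbb E[1_Tz_m^-].$$
Also, $V_M\le2\pi(T)\,\mathbb E[1_T|u_M-\mu_M|_2^2]$.

For $f\in\mathcal F_m$, let $f'$ be the part of opposite sign of the same coordinate. Write $b=\mathbb E[1_Gf]$ and $h=\mathbb E[1_Sf]$, and define $b',h'$ from $f'$. Taking $T=G$ and $T=S$ above, we obtain
$$\sum_{M\le m<2M}\ \sum_{f\in\mathcal F_m}(bb'+hh')\lesssim\mathbb E[\rho^21_G]+\pi(S)v_M\lesssim\ell/M^2.\tag{4}$$

Since $z_m$ is centered and $f'\le\rho$, we have $b+h\le b'+h'+\iota$. Therefore
$$bh\le\min(b,h)(b+h)\le bb'+hh'+b\iota .$$
With $a=\min(1,b/\delta)$, it follows that $ah\le(bb'+hh')/\delta+\iota$. We also have
$$\mathbb Ef^2\le\mathbb E[\rho^21_G]+\iota+2h,\qquad\omega_\delta(f)^{4/5}\le a^{1/2}+\pi(G^c)^{2/5}.$$
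By (4) and Cauchy–Schwarz, the block contributes at most a constant times
$$\sqrt\ell+M\sqrt\iota+\sqrt{\frac\ell{M\delta}}+\sqrt M\,\ell^{2/5}L^{-4/5}\ \lesssim\ \sqrt{\log(et)}\,\big(\delta^{-1/4}t^{-1/2}+M^{1/10}\big).$$
The sum over blocks is $O\big(\delta^{-1/4}+\delta^{-1/5}\sqrt{\log(e/\delta)}\big)=O(\delta^{-1/4})$. ∎

### A.2 The random graph and the features

**Proof of Lemma 3.** The row sums of $Q$ on $\mathcal C_k$ are $\bar d_k=(p-q)n_k+qn\in[\kappa d,d]$. The matrix $\bar A$ is block constant and similar to a stochastic matrix, so $\bar A\preccurlyeq\Pi$. Since $Q\succcurlyeq(p-q)\sum_k1_{\mathcal C_k}1_{\mathcal C_k}^T$,
$$\Pi-\bar A\preccurlyeq\max_k(qn/\bar d_k)\,\Pi\preccurlyeq\min(\tau/\kappa,1-\lambda)\,\Pi .$$
This proves the deterministic claims. Note that $|\langle u,\bar Av\rangle|\lesssim\|u\|_1\|v\|_1$ for vectors $u,v$.

(a) Chernoff's bound gives $d_i\asymp d$. Within one community, the $d_i^\times$ are independent, and their fifth moments are $O((\tau d+1)^5)$. Hoeffding's inequality for the average of $\min(d_i^\times,Cd)^5$, with deviation 1, gives the second claim.

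(b) Put $\Xi=\mathcal A+I-Q$ and $R=\bar{\mathcal D}^{1/2}\mathcal D^{-1/2}$. Then
$$B=\mathcal D^{-1/2}\Xi\mathcal D^{-1/2}+(R\bar AR-\bar A).$$
By [10], $\|\Xi\|_{op}\lesssim\sqrt d$. As $(\mathcal D-\bar{\mathcal D})\mathbf 1=\Xi\mathbf 1$, we get $\|(R-I)\mathbf 1\|\lesssim d^{-1/2}$. Hence
$$|\langle u,(R\bar AR-\bar A)u\rangle|=|\langle(R-I)u,\bar A(R+I)u\rangle|\lesssim d^{-1/2}\|u\|\,\|u\|_1.\tag{5}$$
Since $B$ is symmetric, (b) follows.

(c) Let $S,T$ be non-empty sets of densities $\alpha\ge\beta$. Then $n\langle1_S,(\mathcal A-\mathbb E\mathcal A)1_T\rangle$ is a sum of independent centered variables bounded by 2, with variance at most $2dn\alpha\beta$. For each $\alpha$ there are at most $(e/\alpha)^{2\alpha n}$ such pairs. Bernstein's inequality and a union bound give, for all pairs,
$$|\langle1_S,\Xi1_T\rangle|\lesssim\sqrt{d\alpha^2\beta\log(e/\alpha)}+\alpha\log(e/\alpha).$$
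Now $\alpha\log(e/\alpha)\lesssim\alpha\log d+d^{-10}$. So, whatever the order of $\alpha$ and $\beta$,
$$|\langle1_S,\Xi1_T\rangle|\lesssim\sqrt{d\log d}\,(\alpha\sqrt\beta+\beta\sqrt\alpha)+(\alpha+\beta)\log d+d^{-4}.\tag{6}$$

Let $v$ be the positive or negative part of $\sqrt d\,\mathcal D^{-1/2}u$. Let $\alpha_s$ be the density of $\{v>s\}$, which vanishes for $s>Cd^{1/10}$. Then $\int\alpha_s\,ds\lesssim\|u\|_1$ and $\int s\alpha_s\,ds\lesssim\|u\|^2$. By Cauchy–Schwarz on $s\ge1/d$,
$$\int\sqrt{\alpha_s}\,ds\lesssim d^{-1}+\|u\|\sqrt{\log d}.$$
Integrate (6) over pairs of such level sets, divide by $d$, and add (5). This gives (c). The constants can be chosen so that the total failure probability is at most $n^{-\nu}/2$. ∎

**Proof of Lemma 4.** By Lemma 3, $|B_{ij}|\lesssim1/d$ and $\sum_j|B_{ij}|\lesssim1$. For $i\notin\mathcal C_k$, we also have $\sum_{j\in\mathcal C_k}B_{ij}^2\lesssim(d_i^\times+1)/d^2$.

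First fix the weights. Integrating Bernstein's inequality gives
$$\mathbb E|(B\zeta)_i|^{10}\lesssim\Big(w\sum_{j\in\mathcal C_k}B_{ij}^2\Big)^5+d^{-10}.$$
With Lemma 3(a), this bounds the expectations of the tenth powers in (c) as required.

Consider the following statistics: these tenth powers, the community averages of $\bar U_m$, the quantity $\|\bar U_m\|^2$, and the two quantities $\|1_T\mathbf f\|_1$ and $\|1_{\mathcal C_k\setminus T}\|^2$. Here $T$ consists of the nodes of $\mathcal C_k$ whose feature lies in a fixed set attaining $\omega_\delta(f)$ within $d^{-2}$.

Changing one $X_i$ changes each statistic by $O(1/n)$. By McDiarmid's inequality, each is within $d^{-10}$ of its mean, except with probability $2e^{-cnd^{-20}}\le2e^{-cn^{1/5}}$. This proves (c), and proves (a) and (b) with $O(d^{-2})$ in place of $1/d$.

Now take a $3^{-d}$-net, in operator norm, for each of $W_0,\dots,W_{\lfloor d\rfloor}$. The product net has $e^{O(d^2)}$ points and $d^2\le n^{2/25}$, so a union bound applies. When weights are replaced by a nearest net point, the uniform errors $e_m$ on $u_m$ satisfy $e_{m+1}\le2e_m+2\cdot3^{-d}$, and the same bound holds for the error on $z_m$. All the functions involved thus change by at most $d^{-3}$ uniformly. The claims extend to all weights. ∎

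### A.3 The upper bound

We work on the events of Lemmas 3 and 4. We have $g_m=\Pi g_m$. For $m,N\le d$, Lemma 1 gives
$$\|\bar U_m\|^2\lesssim\frac1{m+1},\qquad\|g_m\|\lesssim\frac1d+\tau\|\boldsymbol\mu_m\|,\qquad\sum_{m\le N}\|g_m\|^2\lesssim\frac{N+1}{d^2}+\tau^2\max_kv_0(\pi_k).\tag{7}$$
For any $V$ and any $g=\Pi g$,
$$\|V-\bar AV-g\|^2\le\|V\|^2-\lambda\|\Pi V\|^2+\|g\|^2/\lambda.\tag{8}$$
Indeed, the component $(I-\Pi)V$ is unchanged. The other component has norm at most $(1-\lambda)\|\Pi V\|+\|g\|$, and convexity of the square concludes.

**Proof of Proposition 2.** By (1), $\|D_{m+1}\|\le\|D_m-\bar AD_m-g_m\|+\|BU_m\|$. For non-negative numbers, $a\le b+r$ implies $a^2\le b^2+2ra$. Thus (8) gives
$$\|D_{m+1}\|^2\le\|D_m\|^2-\lambda\|\Pi D_m\|^2+\|g_m\|^2/\lambda+2\|BU_m\|\,\|D_{m+1}\|.$$
Let $a=\max_{m\le N+1}\|D_m\|$. Summing from $D_0=0$, we get
$$a+\Big(\sum_{m\le N}\|\Pi D_m\|^2\Big)^{1/2}\lesssim\Big(\sum_{m\le N}\|g_m\|^2\Big)^{1/2}+\sum_{m\le N}\|BU_m\|.$$
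The last sum is at most $Cd^{-1/2}\big(\sum_{m\le N}\|\bar U_m\|+(N+1)a\big)$. As $N\le d^{1/5}$, the term in $a$ is absorbed on the left. We conclude with (1). ∎

**Proof of Proposition 3.** Set $Y_m=D_m-\frac12BU_m$ and
$$\mathcal E_N^2=\delta^2+\max_{m\le N}\|Y_m\|^2+\sum_{m\le N}\|\Pi Y_m\|^2 .$$
By Lemma 3(b) and (7), for $m\le N$,
$$\|U_m\|\lesssim(m+1)^{-1/2}+\mathcal E_N,\qquad\|D_m\|+\|E_m\|\lesssim\mathcal E_N.$$
We have $\mathcal E_0\lesssim\delta$. Since $\|D_{N+1}\|\le\|D_N-E_N\|$ and $\|U_{N+1}\|\le2\|U_N\|$, we also have $\mathcal E_{N+1}\lesssim\mathcal E_N$. By induction on $N$, it is therefore enough to prove $\mathcal E\lesssim\delta$ under the assumption $\mathcal E:=\mathcal E_N\le\delta\log d$.

Under this assumption, $\sqrt{N+1}\,\mathcal E\lesssim\log d$. With sums over $m\le N$, we obtain in turn
$$\frac1d\sum\|U_m\|^2\lesssim\frac{\log^2d}d,\qquad\sum\big(\|\Pi D_m\|^2+\|E_m\|^2\big)\lesssim\mathcal E^2,\qquad\sum\|AU_m\|\lesssim\log d.\tag{9}$$
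The last bound uses Lemma 1. By (9), the bound $\mathcal E\lesssim\delta$ implies the proposition.

We call a term *negligible* if it is $O(d^{-c}\delta^2)$. Since $\delta\ge d^{-2/5}$, this applies to $\mathcal Ed^{-1/2}$, $\mathcal E^2d^{-1/10}$ and $d^{-21/25}$, even after multiplication by a fixed power of $\log d$.

*Step 1: the cancellation.* Put $\tilde Y_m=Z_m-\bar Z_m+\frac12BZ_m$ and $g_m'=g_m+\frac12\bar ABU_m$. From (1),
$$\tilde Y_m=\big(Y_m-\bar AY_m-g_m'-\tfrac12BAU_m\big)W_m.$$
Hence (8) gives
$$\|\tilde Y_m\|^2\le\|Y_m\|^2-\lambda\|\Pi Y_m\|^2+\|g_m'\|^2/\lambda+C\mathcal Ed^{-1/2}\|AU_m\|.\tag{10}$$
Let $F_{m,\pm}=Z_m^\pm-\bar Z_m^\pm$. Then
$$Y_{m+1}+\tilde Y_m=2F_{m,+}-BZ_m^-,\qquad Y_{m+1}-\tilde Y_m=2F_{m,-}-BZ_m^+.$$
The positive part is non-decreasing and the negative part is non-increasing, so $\langle F_{m,+},F_{m,-}\rangle\le0$. Taking the inner product of the two identities,
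$$\|Y_{m+1}\|^2-\|\tilde Y_m\|^2\le-2\sum_\pm\langle F_{m,\pm},BZ_m^\pm\rangle+C\|U_{m+1}\|^2/d.\tag{11}$$

Fix a sign and a column. Let $F_m$ and $\psi_m$ be the corresponding columns of $F_{m,\pm}$ and $\bar Z_m^\pm$. We will show that
$$\sum_{m<N}\big(-\langle F_m,B(F_m+\psi_m)\rangle\big)^+\lesssim\mathcal E\delta.\tag{12}$$
By (7) and (9), $\sum\|g_m'\|^2\lesssim\delta^2$, and the last terms of (10) and (11) have negligible sums. Summing (10) and (11) over each initial range of orders then gives $\mathcal E^2\lesssim\delta^2+\mathcal E\delta$, as desired. It remains to prove (12).

*Step 2: the size of $F_m$.* We have $F_{m,\pm}=\frac12\big(D_{m+1}\pm(D_m-E_m)W_m\big)$. By (9),
$$\|F_m\|\lesssim\mathcal E,\qquad\sum_{m<N}\|\Pi F_m\|^2\lesssim\mathcal E^2.$$
Also $F_m\ge-\psi_m\ge-2$, so $|F_m|\le F_m+2\min(\psi_m,|F_m|)$. This has two consequences. First, since $\|\psi_m\|_1\le\|\boldsymbol\mu_{m+1}\|+1/d$,
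$$\sum_{m<N}\big(\|F_m\|_1+\|\psi_m\|_1\big)\lesssim\log d.\tag{13}$$
Second, let $f_{m,k}\in\mathcal F_m(\pi_k)$ be the function that defines $\psi_m$ on $\mathcal C_k$. Bound the minimum by $\psi_m$ on the set $T$ of Lemma 4(b), and by $|F_m|$ on $\mathcal C_k\setminus T$. Cauchy–Schwarz and $\delta\le\mathcal E$ give
$$\|1_{\mathcal C_k}F_m\|_1\lesssim\mathcal E\big(\omega_\delta(f_{m,k})+t_m\big),\qquad t_m=\frac{\|\Pi F_m\|}{\mathcal E}+\frac1d,\qquad\sum_{m<N} t_m^2\lesssim1.\tag{14}$$

*Step 3: the quadratic term.* Drop the index $m$. Let $F'=\min(F,d^{1/10})$ and $F''=F-F'\ge0$. Then
$$\langle F,BF\rangle=\langle F',BF'\rangle+\langle F'',B(F+F'+2\psi)\rangle-2\langle F'',B\psi\rangle.$$
The vector $F+F'+2\psi$ and the entries of $A$ are non-negative. The middle term is therefore at least $-\langle F'',\bar A(F+F'+2\psi)\rangle$. Since $\|F''\|_1\lesssim\mathcal E^2d^{-1/10}$,
$$-\langle F,B(F+\psi)\rangle\le|\langle F',BF'\rangle|+C\mathcal E^2d^{-1/10}(\|F\|_1+\|\psi\|_1)+3\langle|F|,|B\psi|\rangle.$$
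By Lemma 3(c), (13) and $N\le d^{4/5}$, the first two terms have negligible sums.

*Step 4: the linear term.* Write $\psi_m=\sum_k(\mathbb Ef_{m,k})1_{\mathcal C_k}+\sum_k\zeta_{m,k}$, as in Lemma 4. The first sum has norm at most $\|\boldsymbol\mu_{m+1}\|$. Its total contribution is $O(\mathcal Ed^{-1/2}\log d)$, which is negligible.

Let $w_{m,k}=\mathbb Ef_{m,k}^2\lesssim1/(m+1)$. Hölder's inequality and Lemma 4(c) give
$$\langle|F_m|,|B\zeta_{m,k}|\rangle\lesssim\|1_{\mathcal C_k}F_m\|_{10/9}\sqrt{\frac{w_{m,k}}d}+\|F_m\|_{10/9}\Big(\sqrt{\frac{\tau w_{m,k}}d}+\frac1d\Big).$$
For vectors, $\|F\|_{10/9}\le\|F\|_1^{4/5}\|F\|^{1/5}\le\|F\|_1^{1/2}\|F\|^{1/2}$. Using (13) and $\tau\le\mathcal E$, the terms in $\tau$ sum to $O(\mathcal Ed^{-1/2}\log d)$. The terms in $1/d$ sum to $O((N\mathcal E)^{1/5}d^{-1}\log d)$. Both are negligible.

By (14), the remaining terms sum to at most
$$C\mathcal Ed^{-1/2}\sum_{m<N}\Big(\sum_k\omega_\delta(f_{m,k})^{4/5}\sqrt{w_{m,k}}+\frac{t_m^{4/5}}{\sqrt{m+1}}\Big)\lesssim\mathcal Ed^{-1/2}\big(\delta^{-1/4}+N^{1/10}\big).$$
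Here we used Proposition 1, and Hölder's inequality with exponents $5/2$ and $5/3$. Finally, $N^{1/10}\le\delta^{-1/4}$ and $d^{-1/2}\le\delta^{5/4}$. This proves (12). ∎

**Proof of Proposition 4.** Run the IGT from $U_0=V$. Let $\hat W_m=[W_m,(I-W_mW_m^T)^{1/2}]$, so that $\hat W_m\hat W_m^T=I$. Let $\hat Z_m=(I-A)U_m\hat W_m$, and put
$$\Phi(U)=\langle U,(I-A)U\rangle,\qquad\Delta_m=2\sum_\pm\langle\hat Z_m^\pm,A\hat Z_m^\pm\rangle\ge0.$$
The form $\Phi$ is non-negative on each column, and $U_{m+1}$ consists of the first $P$ columns of $|\hat Z_m|$. Therefore
$$\Phi(U_{m+1})+\Delta_m\le\Phi(|\hat Z_m|)+\Delta_m=\langle\hat Z_m,(I+A)\hat Z_m\rangle=\langle U_m,(I-A)(I-A^2)U_m\rangle\le\Phi(U_m).$$
Thus $\sum\Delta_m\le2\|V\|^2$. The diagonal of $A$ alone gives $\Delta_m\gtrsim\|U_{m+1}\|^2/d$. Hence $\sum\|BU_m\|^2\lesssim\|V\|^2$.

Let $a_m$ be the $\lceil\kappa n/4\rceil$-th largest row norm of $\hat Z_m$. By the pigeonhole principle, some column of $\hat Z_m^+$ or $\hat Z_m^-$ is at least $a_m/\sqrt{2P}$ on a set $T$ of density at least $\kappa/(16P)$. By Lemma 3,
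$$\langle1_T,A1_T\rangle\ge\lambda\|\Pi1_T\|^2-Cd^{-1/2}\ge c.$$
Hence $a_m^2\lesssim\Delta_m$.

Let $m\ge1$. On at least half of each community, the rows of $U_m$ and of $(I-A)U_m$ have norms at most $a_{m-1}$ and $a_m$ respectively. The matrix $\bar AU_m=U_m-(I-A)U_m-BU_m$ is constant on communities. So $\|\bar AU_m\|\lesssim a_{m-1}+a_m+\|BU_m\|$. Summing squares concludes. ∎

**Proof of Theorem 1.** For $N\le d^{1/5}$, Proposition 2 and (7) give the bound $C(\tau+\sqrt{(N+1)/d})$.

Let $N_*=\lfloor\delta^{-2}\rfloor$. Proposition 3 and (7) give $\sum_{m\le N_*}\|E_m\|^2\lesssim\delta^2$ and $\|U_{N_*}\|\lesssim\delta$. Proposition 4 applied to $U_{N_*}$, together with Lemma 1, gives
$$\sum_{m\ge N_*}\big(\|AU_m\|^2+\|\boldsymbol\mu_m\|^2\big)\lesssim\delta^2.$$
The error is thus $O(\delta)$ for every $N$. ∎

### A.4 The lower bound

**Proof of Theorem 2.** By padding, we may take $P=3$. We work on the events of Lemmas 3 and 4. The further events used below follow from McDiarmid's inequality, with differences $O(1/n)$, and fail with probability at most $e^{-cn^{1/5}}$.

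*Step 0: order zero.* Take $X_i=2^{-1/2}(1_{i\in\mathcal C_1},\sigma_i,0)$, with independent uniform signs $\sigma_i$. Outside $\mathcal C_1$, we have $\bar A1_{\mathcal C_1}\gtrsim\tau$. So the first column of $E_0$ has norm at least $c\tau-Cd^{-1/2}$. The variable $\|A\sigma\|^2$ concentrates around $\frac1n\sum_{i,j}A_{ij}^2\gtrsim1/d$. So the second column has norm at least $cd^{-1/2}$. Together these give $\|E_0\|\gtrsim\tau+d^{-1/2}$.

Let $\eta>0$ be a small constant. Let $M$ be the largest multiple of 3 not exceeding $\min(N-1,\eta d^{1/5})$. If $M<1/\eta$ or $\tau>M/\sqrt d$, then $r_N\le C_\eta(\tau+d^{-1/2})$, and the example above suffices. Otherwise, put
$$\epsilon=\eta/M,\qquad\theta=M\sqrt{\epsilon/d}.$$
Then $d^{-1/5}\le\epsilon\le\eta^2$, $\theta\le\eta\epsilon^2$ and $\tau\sqrt\epsilon\le\theta$. We will construct an example with $\|E_{M+1}\|\gtrsim\theta$. Since $r_N\le C_\eta(\theta+\tau)$, the better of the two examples then proves the theorem. The constants below do not depend on $\eta$.

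*Step 1: the law and the weights.* Define
$$\phi(z)=\Big(|z_2|,\ \tfrac12\big(|z_1+z_3|+|z_1-z_3|\big),\ \tfrac12\big(|z_1+z_3|-|z_1-z_3|\big)\Big).$$
This map equals $|zO|O'$ for two fixed orthogonal matrices $O,O'$. For orthogonal $R_m$, the recursion
$$Z_m=(U_m-AU_m)R_m,\qquad U_{m+1}=\phi(Z_m)$$
is therefore an IGT with orthogonal weights, written in rotated coordinates. We use it for $m<M$, and then set $U_{M+1}=|Z_M|$.

Let $s_m=(-1)^{\lfloor m/2\rfloor}$. The map $\phi$ is linear on the following cones:
$$\phi(z)=(z_2,z_1,z_3)\quad\text{if }z_2>0,\ z_1>|z_3|,$$
$$\phi(z)=J_m(z):=(-z_2,s_mz_3,s_mz_1)\quad\text{if }z_2<0,\ s_mz_3>|z_1|.\tag{15}$$

All communities have the same law. It has two frequent atoms $a,b$, each of mass $t=(1-\epsilon)/2$, and two rare atoms, each of mass $\epsilon/2$. We choose the $R_m$ so that, in the E-IGT, the frequent atoms enter $\phi$ at
$$z_a=(0,-\alpha,s_m\epsilon^2),\quad z_b=(-\alpha',\beta,0),\qquad\alpha,\alpha'\in[0.9\epsilon,1.1\epsilon],\quad0\le\beta\le3\epsilon^2,\tag{16}$$
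while the rare atoms stay within $C\eta$ of $(\frac12,\frac12,\pm\frac14)$.

At $m=0$, take $R_0=I$, $\alpha=\alpha'=\epsilon$ and $\beta=0$. Place the rare atoms at $t(1,1,-\epsilon)\pm(0,0,\frac14)$. This law is centered, lies in the unit ball, and has $v_0\lesssim\epsilon$.

Suppose that these properties hold at order $m$. The input of $\phi$ is centered, and $\phi$ swaps the first two coordinates of the rare atoms. The mean after $\phi$ is thus $t(2\alpha,2\alpha'+\epsilon^2,-s_m\epsilon^2)$. After centering, the frequent atoms are at
$$\xi_a=\big(\epsilon\alpha,\ -(1-\epsilon)\alpha'+(1-t)\epsilon^2,\ ts_m\epsilon^2\big),\qquad\xi_b=\big(\beta-(1-\epsilon)\alpha,\ \epsilon\alpha'-t\epsilon^2,\ ts_m\epsilon^2\big).$$
Their inner product is $-\epsilon(\alpha^2+\alpha'^2)+\alpha'\epsilon^2/2+O(\epsilon^4)$, which lies in $[-2\epsilon^3,-\epsilon^3]$. Define
$$\alpha_{\rm new}=(|\xi_a|_2^2-\epsilon^4)^{1/2},\qquad\beta_{\rm new}=-\frac{\xi_a\cdot\xi_b}{\alpha_{\rm new}},\qquad\alpha'_{\rm new}=(|\xi_b|_2^2-\beta_{\rm new}^2)^{1/2}.$$
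Then $0\le\beta_{\rm new}\le3\epsilon^2$ and $(\alpha_{\rm new},\alpha'_{\rm new})=(\alpha',\alpha)+O(\epsilon^2)$.

With these parameters, the pair (16) at order $m+1$ has the same Gram matrix as $(\xi_a,\xi_b)$. After division by $\epsilon$, both pairs are well conditioned and differ by $O(\epsilon)$. Completing them by their cross products, we find a rotation $R_{m+1}$ that sends $(\xi_a,\xi_b)$ to the new pair, with $\|R_{m+1}-I\|_{op}\lesssim\epsilon$.

Apart from the swap, each step moves the rare atoms by $O(\epsilon)$. As $M\epsilon=\eta$ is small, the induction holds for all $m<M$. Finally, choose a rotation $R_M=I+O(\epsilon)$ that sends the last $\xi_a,\xi_b$ into the plane $z_3=0$.

*Step 2: most nodes of type $a$ follow the linear maps $J_m$.* Lemma 4(a) gives $\|\bar U_m\|\lesssim\sqrt\epsilon$. By Proposition 2 and (7), for $m\le M+1$,
$$\|D_m\|+\|E_m\|\lesssim\theta,\qquad\|BU_m\|\lesssim\theta/M.\tag{17}$$
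Let $\mathcal L$ be the set of nodes of $\mathcal C_1$ with feature $a$. With high probability, its density is at least $\kappa/4$, and the rare nodes have density at most $2\epsilon$.

Put $\Sigma_i=\sum_{m\le M}|(BU_m)_i|_2$, so that $\|\Sigma\|\lesssim\theta$. Two nodes $i,j\in\mathcal L$ have the same initial value and the same row of $\bar AU_m$. Hence $|(Z_m)_i-(Z_m)_j|_2\le\Sigma_i+\Sigma_j$. Averaging over $j\in\mathcal L$ and using $\|Z_m-\bar Z_m\|\lesssim\theta$, we get
$$|(Z_m-\bar Z_m)_i|_2\le\Sigma_i+C\theta.$$
Let $\mathcal L'=\{i\in\mathcal L:\Sigma_i\le\epsilon^2/4\}$. Since $\theta\le\eta\epsilon^2$, the set $\mathcal L\setminus\mathcal L'$ has density $O(\eta^2)$. On $\mathcal L'$, the rows of $Z_m$ are within $\epsilon^2/2$ of $z_a$ for all $m<M$. They therefore lie in the cone (15).

*Step 3: the noise accumulates.* Let $H$ have rows $(\frac12,\frac12,\pm\frac14)$ at the rare nodes and zero elsewhere. Let $y$ be its third column. For $m\le M$, we have $\|U_m-H\|\lesssim\eta\sqrt\epsilon$, so $\|BU_m-BH\|\lesssim\eta\theta/M$.

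Write $V^\circ$ for the restriction of $V$ to $\mathcal L'$, centered over $\mathcal L'$. Then $U_0^\circ=0$, $\|U_m^\circ\|\le\|D_m\|$, and
$$U_{m+1}^\circ=J_m\big((U_m^\circ-(BU_m)^\circ)R_m\big).$$
Compare this with the recursion $V_0=0$, $V_{m+1}=J_m(V_m-e)$, where $e=(BH)^\circ$. Each $J_m$ is an isometry, and each step adds a discrepancy $O(\eta\theta/M+\epsilon\theta)$. Hence $\|U_M^\circ-V_M\|\lesssim\eta\theta$.

The columns $e_1,e_2$ of $e$ are equal, and $s_ms_{m+2}=-1$. So the third columns satisfy
$$V_{m+3,3}=s_{m+2}\big(-s_m(V_{m,3}-e_3)+e_2-e_1\big)=V_{m,3}-e_3.$$
Let $\chi$ be the third column of $Z_M$. Using (17) and $1/M\le\eta$, we find a real number $\gamma$ such that
$$\big\|1_{\mathcal L'}\big(\chi+\tfrac M3(By-\gamma)\big)\big\|\lesssim\eta\theta.\tag{18}$$

Given the graph and $i\in\mathcal L$, the variable $(By)_i$ is a sum of independent symmetric terms. Its variance is $\asymp\epsilon/d$. Its fourth moment is $O(\epsilon^2/d^2+\epsilon/d^3)=O(\epsilon^2/d^2)$. By Hölder's inequality and symmetry, its positive and negative parts both have mean $\gtrsim\sqrt{\epsilon/d}$. So, with high probability, $\|1_{\mathcal L}(By)^\pm\|_1\gtrsim\sqrt{\epsilon/d}$.

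Removing $\mathcal L\setminus\mathcal L'$ costs at most $C\eta\|By\|\lesssim\eta\sqrt{\epsilon/d}$. Whatever $\gamma$ is, $|By-\gamma|$ dominates either $(By)^+$ or $(By)^-$. For small $\eta$, (18) thus gives $\|1_{\mathcal L'}\chi\|_1\gtrsim\theta$.

*Step 4: the noise reaches the output.* By the choice of $R_M$, the third column of $\bar U_{M+1}$ vanishes at all frequent nodes. There, the third column of $D_{M+1}$ equals $|\chi|$. By (17), the rare nodes change the mean of this column by $O(\theta\sqrt\epsilon)=O(\eta\theta)$. Hence $\|\Pi D_{M+1}\|\gtrsim\theta$.

We also have $\|\boldsymbol\mu_{M+1}\|\lesssim\epsilon$, so (7) gives $\|g_{M+1}\|\lesssim1/d+\tau\epsilon\lesssim\eta\theta$. By (1) and (17),
$$\|E_{M+1}\|\ge\lambda\|\Pi D_{M+1}\|-C\eta\theta\gtrsim\theta$$
once $\eta$ is small enough. Since $M+1\le N$, the theorem follows. ∎
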